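# The Cost of Removing the Bias of Global Consensus Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** In global consensus Monte Carlo, also known as split Gibbs sampling, each machine holds one term of a likelihood and reports only draws of a local proxy for the parameter. The output is biased, whereas the optimisation method on which the scheme is modelled reaches the exact solution at a geometric, dimension-free rate. We ask how many proxies any algorithm must receive in order to sample the posterior with error $\varepsilon$. For well-conditioned log-concave models in dimension $d$, with a fixed number $b\ge2$ of machines, the answer is $\sqrt d$ up to powers of $\log(d/\varepsilon)$ whenever $\varepsilon\le1/d$. The lower bound allows arbitrary adaptive use of the proxies, and shows that order $d^{1/6}$ are needed even for $\varepsilon=1/4$. It also rules out geometric convergence when the regularisation parameter is bounded away from zero. The upper bound is attained by a new sampler, which halves this parameter repeatedly and corrects the accumulated error with one accept/reject step.

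## 1 Introduction

When a data set is spread over $b$ machines, the posterior density of a parameter $Z\in\mathbb R^d$ takes the form

$$
\pi(z)\propto\mu(z)\prod_{j=1}^b f_j(z),\tag{1}
$$

where $\mu$ is the prior and $f_j$ is available only on node $j$. Global consensus Monte Carlo (Rendell et al., 2021), developed independently as the split Gibbs sampler (Vono et al., 2019), gives each node a proxy $X_j$, tied to $Z$ by a Gaussian kernel of variance $\lambda$. The nodes draw their proxies given $Z$, and a central node draws $Z$ given the proxies. Reducing $\lambda$ reduces the resulting bias but slows the chain.

The central node never sees a likelihood value. This remains true of both devices that Rendell et al. propose for reducing the bias: a sequential Monte Carlo (SMC) sampler, whose weights are ratios of Gaussian kernels, and a regression of the estimates on $\lambda$.

Their motivating algorithm, the alternating direction method of multipliers (ADMM; Boyd et al., 2011), has the same structure, with modes in place of draws. Yet ADMM is exact at a fixed $\lambda$, and on smooth, strongly convex problems it converges at a geometric rate independent of $d$ (Giselsson and Boyd, 2017). Could a better use of the proxies do the same for sampling? More precisely, how many proxies must the central node receive, whatever it does with them, to sample from $\pi$ with error $\varepsilon$?

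We study this question for smooth log-concave terms and a Gaussian prior. With one node, one proxy suffices. With two or more, we show that every algorithm needs at least a constant multiple of

$$
\min\{d^{1/2},\;d^{1/6}\varepsilon^{-1/3}\}
$$

proxies, and we give an algorithm that uses $O(\sqrt d\,\log^3(d/\varepsilon))$. The bounds agree up to logarithms for $\varepsilon\le1/d$. For larger $\varepsilon$ a gap remains. To our knowledge, no lower bound for general algorithms of this kind was previously known, and the available upper bounds were polynomial in $1/\varepsilon$.

Section 2 sets out the framework and results, and compares them with earlier work. Section 3 constructs the sampler, and Section 4 presents the example behind the lower bound. We conclude in Section 5. Complete proofs are in the supplement that follows.

## 2 The instrumental model and proxy algorithms

We identify distributions with their densities and write $\nu(\varphi)$ for the integral of $\varphi$ under $\nu$. The Euclidean norm is $|\cdot|$, and $\|\nu-\nu'\|_{\rm TV}=\sup_A|\nu(A)-\nu'(A)|$. The positive constants $c,C$ may change from line to line. They depend only on $b$ and the constant $\beta$ below.

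### 2.1 The instrumental model

With Gaussian kernels, the instrumental model of Rendell et al. is

$$
\tilde\pi_\lambda(z,x_{1:b})\propto\mu(z)\prod_{j=1}^b\mathcal N(x_j;z,\lambda I)f_j(x_j).
$$

Given $Z=z$, the $j$th proxy has density

$$
P_j^{(\lambda)}(z,x)=\frac{\mathcal N(x;z,\lambda I)f_j(x)}{f_j^{(\lambda)}(z)},\qquad f_j^{(\lambda)}(z)=\int\mathcal N(x;z,\lambda I)f_j(x)\,\mathrm dx.\tag{2}
$$

We work with the following class of models.

**Assumption 1.** The prior is $\mu=\mathcal N(0,I)$. Each $f_j$ equals $e^{-U_j}$, where $U_j$ is twice continuously differentiable, $0\preceq\nabla^2U_j\preceq\beta I$, and $|\nabla U_j(0)|\le\beta\sqrt d$.

The condition number of $\pi$ is then at most $1+b\beta$. The gradient condition places the origin within $O(\sqrt d)$ of the posterior mode.

### 2.2 Proxy algorithms

A *proxy algorithm* runs on the central node and has no access to the $f_j$ except through requests. A request is a triple $(j,z,\lambda)$ with $z\in\mathbb R^d$ and $\lambda>0$, and its reply is a fresh draw from $P_j^{(\lambda)}(z,\cdot)$. Each request, and the final output, may be any measurable function of the earlier replies and the algorithm's own randomness. The algorithm has *budget* $N$ if it never makes more than $N$ requests.

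The Gibbs sampler of Rendell et al. is a proxy algorithm. So is their SMC sampler with Gibbs moves, including its adaptive schedule, bias correction and stopping rule. Dual variables as in ADMM are also allowed, since tilting $f_j(x)$ by $e^{y\cdot x}$ amounts to replacing $z$ by $z+\lambda y$.

When $b=1$, the request $(1,0,1)$ returns an exact draw from $\pi$. Any cost beyond one request is therefore caused by splitting the data.

### 2.3 The cost of reducing the bias

Let $u$ be the first coordinate vector and $\mathsf H=\{z:u\cdot z>0\}$. Our lower bound applies already to estimating the probability of this half-space.

**Theorem 1.** *Let $b\ge2$ and $\beta>0$. There are $c>0$ and $d_0$, depending only on $\beta$, such that the following holds for $d\ge d_0$ and $0<\varepsilon\le1/4$. Suppose that a proxy algorithm with budget $N$ returns $T\in[0,1]$, and that*

$$
|\mathbb ET-\pi(\mathsf H)|\le\varepsilon
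$$

*for every model satisfying Assumption 1. Then:*

*(a) $N\ge c\min\{d^{1/2},\,d^{1/6}\varepsilon^{-1/3}\}$.*

*(b) If every request has $\lambda\ge\lambda_*$, where $0<\lambda_*\le1$, then the bound in (a) may be multiplied by $\lambda_*^{1/2}\varepsilon^{-1/4}$.*

*(c) If $\varepsilon\le d^{-3}$, then $N\ge c\{d\log(1/\varepsilon)\}^{1/2}$.*

The theorem covers every sampler with total variation error at most $\varepsilon$, on taking $T=\mathbf 1\{Z\in\mathsf H\}$. It also covers every estimator of $\pi(\mathsf H)$ with root mean squared error at most $\varepsilon$, after truncation to $[0,1]$.

Thus neither property of ADMM carries over. By (a) the cost cannot be dimension-free, and by (b) convergence cannot be geometric at a fixed $\lambda$. Part (c) shows that no finite budget removes the bias entirely.

If $\lambda$ is allowed to become small, high accuracy costs only logarithmic factors beyond $\sqrt d$.

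**Theorem 2.** *Under Assumption 1, for every $d\ge1$ and $0<\varepsilon\le1/4$, Algorithm 2 below returns a point whose law is within $\varepsilon$ of $\pi$ in total variation. It is a proxy algorithm with budget $C\sqrt d\,\log^3(d/\varepsilon)$, and its expected number of requests is at most $C\sqrt d\,\log^2(d/\varepsilon)$.*

### 2.4 Related approaches

Vono et al. (2022) prove that the split Gibbs sampler contracts towards its own biased target at a dimension-free rate. They also observe that it corresponds to a quadratic penalty method rather than to ADMM. Their guarantees for approximating $\pi$, like those of Plassier et al. (2021), are polynomial in $1/\varepsilon$. We use a version of their contraction argument. Wang et al. (2026) remove the bias when the likelihood is linear and Gaussian, by adjusting its known covariance.

The kernel (2) is the restricted Gaussian oracle of Lee et al. (2021). Given this oracle for the *whole* target, the proximal sampler converges at a dimension-free rate (see also Chen et al., 2022). For a product of two terms, the closest upper bound to ours is that of Liu and Chewi (2026), which is $\tilde O(\sqrt d\log^4(1/\varepsilon))$ at a fixed condition number. Their method allows one term to be non-smooth and its cost is linear in the condition number, but it needs values and gradients of the other term. The final rejection steps of Lee et al. (2021) and Sun (2026) also need function values.

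A proxy may be viewed as a stochastic gradient of $\log f_j^{(\lambda)}$ with variance of order $d/\lambda$. The high-accuracy bound of Chen et al. (2026b) for stochastic gradients is linear in this variance, so it does not give a polylogarithmic cost here.

For gradient queries at a fixed condition number and accuracy, the known lower bounds are polylogarithmic in $d$ (Chewi et al., 2023; Zhou and Suzuki, 2026). Indeed, OpenAI (2026) shows that $d^{o(1)}$ first-order queries give error $1/10$ when the potential has a known minimiser and Hessian between $I$ and $2I$. With $b=2$ and $\beta=1/2$ our posteriors satisfy the same Hessian bounds, yet they require order $d^{1/6}$ proxies. The polynomial lower bound of Xun and Price (2026) concerns a different setting, with general targets and inexact diffusion scores.

Several of our ingredients are known. The Feynman–Kac weight for a product of smoothed densities appears in Skreta et al. (2025). Reversing a diffusion through a short sequence of log-concave problems is studied by Wainwright (2025), and path-space rejection for products underlies Monte Carlo fusion (Dai et al., 2019). Our acceptance step is a Poisson construction (Beskos and Roberts, 2005), in the truncated form of Chen et al. (2026a). The new point is that the weight can be estimated from proxies alone, at a cost proportional to $\sqrt d$ up to logarithms. Our lower bound borrows from the minimax theory of bilinear functionals the idea of giving two functions correlated perturbations (Robins et al., 2009).

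## 3 Sequential rejection approach

We treat the prior as a further term $f_0=\mu$. Its proxies are Gaussian, so the central node draws them itself. Define

$$
G_\lambda=\prod_{j=0}^bf_j^{(\lambda)},\qquad s_j^{(\lambda)}=\nabla\log f_j^{(\lambda)},\qquad V_\lambda=\sum_{0\le j<l\le b}s_j^{(\lambda)}\cdot s_l^{(\lambda)},
$$

and let $\rho_\lambda$ be the density proportional to $G_\lambda$. It approaches $\pi$ as $\lambda\to0$. For $\tau\in(0,\infty]$ define the transition density

$$
Q_{\lambda,\tau}(z,y)\propto e^{-|y-z|^2/(2\tau)}G_\lambda(y),
$$

so that $Q_{\lambda,\infty}(z,\cdot)=\rho_\lambda$. This is the global marginal of an instrumental model, and the usual Gibbs sampler targets it.

> **Algorithm 1.** Gibbs sampler for $Q_{\lambda,\tau}(z,\cdot)$
>
> Fix a chain length $K$. Set $B=b+1+\lambda/\tau$ and $Y^0=0$.
>
> For $i=1,\dots,K$:
>
> - For $j\in\{0,\dots,b\}$, draw $X_j\sim P_j^{(\lambda)}(Y^{i-1},\cdot)$.
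> - Draw $Y^i\sim\mathcal N\big((\lambda z/\tau+\sum_jX_j)/B,\ (\lambda/B)I\big)$.
>
> Return $Y^K$.

For $\tau=\infty$ this chain relaxes in $O(1/\lambda)$ iterations. For $\tau\le\lambda$ it contracts by a constant factor in every iteration, however small $\lambda$ is.

### 3.1 Bias correction using a path weight

Set $\lambda_p=2^{-p}\lambda_0$ and generate a path by

$$
Z_0\sim\rho_{\lambda_0},\qquad Z_p\sim Q_{\lambda_p,\lambda_p}(Z_{p-1},\cdot),\quad p=1,\dots,n.\tag{3}
$$

Only the first draw requires a slowly mixing chain. The endpoint does not have law $\rho_{\lambda_n}$, but the discrepancy has an exact description. For $\lambda\in[\lambda_p,\lambda_{p-1})$ draw, given the path,

$$
Y_\lambda\sim Q_{\lambda,\,\lambda_{p-1}-\lambda}(Z_{p-1},\cdot),\tag{4}
$$

and put

$$
H(Z_{0:n})=\int_{\lambda_n}^{\lambda_0}\mathbb E[V_\lambda(Y_\lambda)\mid Z_{0:n}]\,\mathrm d\lambda.\tag{5}
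$$

Lemma 5 shows that weighting the path by $e^H$ gives $Z_n$ exactly the law $\rho_{\lambda_n}$.

### 3.2 Estimating the weight from proxies

Let $\bar X_j$ be the mean of $k$ independent draws from $P_j^{(\lambda)}(y,\cdot)$. Then

$$
\hat s_j=\frac{\bar X_j-y}{\lambda},\qquad\hat V_\lambda(y)=\sum_{j<l}\hat s_j\cdot\hat s_l\tag{6}
$$

are unbiased for $s_j^{(\lambda)}(y)$ and $V_\lambda(y)$.

The error in $\hat s_j$ has squared norm of order $d/(k\lambda)$. However, (6) contains only inner products between *different* nodes. Their errors are independent, so the inner product of two errors has the smaller order $\sqrt d/(k\lambda)$. Integrating over $\lambda$ gives $n\sqrt d/k$, which is why about $\sqrt d$ proxies for each halving of $\lambda$ are enough.

We estimate (5) at a random $\lambda$ with density

$$
q(\lambda)\propto1+\frac1{k\lambda},\qquad\lambda_n<\lambda<\lambda_0,
$$

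and cancel its large unknown mean by comparison with a second path. Let $[w]$ denote $w$ truncated to $[-1,1]$. For a small constant $c_0\le1$ and large constants $C_1,C_2$, set

$$
L=\log\frac{C_1d}{\varepsilon},\qquad\lambda_0=\frac{c_0}{L\sqrt d},\qquad n=\lceil3L\rceil,\qquad k=\lceil n/\lambda_0\rceil,\qquad R=\lceil8L\rceil.\tag{7}
$$

> **Algorithm 2.** Sequential rejection sampler
>
> Make the draws in (3) and (4) using Algorithm 1, with $K=\lceil C_2L/\lambda_0\rceil$ for the first point of a path and $K=\lceil C_2L\rceil$ otherwise.
>
> Repeat the following trial:
>
> 1. Generate independent paths $Z_{0:n}$ and $Z'_{0:n}$ by (3), and draw $J\sim\text{Poisson}(2)$.
> 2. Independently for $i=1,\dots,J$, draw $\lambda\sim q$, draw $Y_\lambda$ and $Y'_\lambda$ from the two paths by (4), and set $W_i=\{\hat V_\lambda(Y_\lambda)-\hat V_\lambda(Y'_\lambda)\}/q(\lambda)$.
> 3. With probability $\prod_{i=1}^J(1+[W_i])/2$, stop and return $Z_n$.
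>
> Return $0$ if $R$ trials fail, or as soon as the values of $J$ sum to more than $4R$.

## 4 An oscillatory example

Theorem 1 comes from models in which the location of the posterior is encoded in the relative phase of two likelihood terms. Take an integer $1\le M\le d/2$ and $h,\delta\in(0,1]$, with

$$
\delta h\le d^{-1/2},\qquad a=\eta h^2,\qquad\eta=\min(\beta,1)/24.\tag{8}
$$

Let $v_1,\dots,v_M$ be a uniformly random orthonormal family in $u^\perp$, and let $\theta_1,\dots,\theta_M$ be independent uniform angles. For signs $\sigma\in\{-1,1\}^M$, set

$$
\begin{aligned}
f_1(z)&=e^{-\beta|z|^2/4}\prod_{m=1}^M\{1+a\cos(v_m\cdot z/h+\theta_m)\},\\
f_2(z)&=e^{-\beta|z|^2/4}\prod_{m=1}^M\{1+\sigma_ma\sin(v_m\cdot z/h+\theta_m+\delta\,u\cdot z)\},
\end{aligned}\tag{9}
$$

and $f_j\equiv1$ for $j\ge3$.

Because the phases are uniform, neither term alone carries information about $\sigma$. In the product, each pair of rapid oscillations produces a slow beat $\frac12\sigma_ma^2\sin(\delta\,u\cdot z)$. When the signs agree, these beats move the posterior along $u$ by an amount of order

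$$
\gamma=Ma^2\delta.
$$

To respond to $\sigma_m$, an algorithm must correlate the replies of the two nodes along the unknown direction $v_m$. We prove in Section S1 that one sign changes its expected output by at most $C(a^2N/\sqrt d+a^4N^2)$. Comparing the effect of all $M$ signs with $\gamma$ gives $N\ge c\delta\sqrt d$. Part (a) of Theorem 1 follows on making $\gamma$ proportional to $\varepsilon$ and $\delta$ as large as (8) permits, up to a constant.

## 5 Conclusion

For $\varepsilon\le1/d$, the number of proxies needed to sample from a well-conditioned product is $\sqrt d$ up to logarithmic factors. Decreasing $\lambda$ towards zero, as in the SMC sampler of Rendell et al., is necessary for a polylogarithmic dependence on $1/\varepsilon$. With the weight (5) it is also sufficient.

At fixed accuracy we have shown only that the dimension exponent lies between $1/6$ and $1/2$. We have not optimised the logarithmic factors or the dependence on $b$ and $\beta$, nor tested the sampler numerically.

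The lower bound counts exact draws under isotropic Gaussian kernels, and does not apply when nodes report gradients or likelihood values. Its examples also have large third derivatives. It would be useful to know how far the cost falls for smoother likelihoods, or for strongly anisotropic kernels.

## Supplementary material

We use three standard consequences of the Bakry–Émery criterion, the last combined with Pinsker's inequality (Bakry et al., 2014, Chapters 4 and 5). Let $\nu\propto e^{-\Psi}$ with $\nabla^2\Psi\succeq I/\tau$. For $1$-Lipschitz $\varphi$, real $t$ and a positive, continuously differentiable density $\nu'$,

$$
\operatorname{var}_\nu\varphi\le\tau,\qquad\nu\big(e^{t(\varphi-\nu(\varphi))}\big)\le e^{\tau t^2/2},\qquad\|\nu'-\nu\|_{\rm TV}^2\le\frac\tau4\,\nu'\big(|\nabla\log(\nu'/\nu)|^2\big).\tag{10}
$$

## S1 Theoretical analysis of the oscillatory example

In this section constants depend only on $\beta$, and $d\ge6$.

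### S1.1 The effect of the signs on the posterior

We first check Assumption 1. For $|a|\le1/12$, the first two derivatives of $t\mapsto\log(1+a\cos t)$ are bounded by $2|a|$. The frequency vectors in (9) are $\omega_m=v_m/h$ for $f_1$ and $\omega_m=v_m/h+\delta u$ for $f_2$. In either case (8) gives

$$
\sum_m\omega_m\omega_m^{\mathsf T}\preceq(2h^{-2}+2M\delta^2)I\preceq3h^{-2}I.
$$

The oscillating factors therefore contribute at most $6a/h^2\le\beta/4$ to the operator norm of $\nabla^2U_j$, and at most $2a\sqrt{3M}/h\le\beta\sqrt d$ to $|\nabla U_j|$. Assumption 1 holds, and

$$
\beta I/4\preceq\nabla^2U_j\preceq3\beta I/4,\qquad j=1,2.\tag{11}
$$

This remains true if some oscillating factors are deleted.

Let $\Phi$ be the standard normal distribution function.

**Lemma 1.** *If $\sigma=\pm(1,\dots,1)$, then for all directions and phases,*

$$
\left|\pi(\mathsf H)-\Phi\left(\frac{\pm\gamma}{2\sqrt{1+\beta}}\right)\right|\le C\{\gamma(1+\gamma)\delta+dh^{12}\}.
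$$

*Proof.* The posterior is proportional to $\mathcal N(0,I/(1+\beta))$ times the oscillating factors. Under this Gaussian, $t=u\cdot z$ and the $v_m\cdot z$ are independent. Expand each pair of factors using $2\cos\phi\sin(\phi+\delta t)=\sin(2\phi+\delta t)+\sin\delta t$, and integrate out $v_m\cdot z$. The posterior density of $t$ is proportional to

$$
e^{-(1+\beta)t^2/2}\prod_{m=1}^M\{1\pm\tfrac12a^2\sin\delta t+e_m(t)\},\qquad|e_m(t)|\le3a\,e^{-1/\{2(1+\beta)h^2\}}.
$$

We have $|e_m|\le\min(1/8,Ch^{12})$. Deleting the $e_m$ changes the logarithm of this expression by at most $Cdh^{12}$ uniformly in $t$, and hence changes any probability by at most $Cdh^{12}$.

The function $M\log(1\pm\frac12a^2\sin\delta t)$ has slope $\pm\gamma/2$ at zero. Its second derivative is bounded in absolute value by $\gamma\delta$, which is at most $1/2$ by (8). Let $\nu$ be the law obtained after deleting the $e_m$, and let $\nu'$ be Gaussian with mean $\pm\gamma/\{2(1+\beta)\}$ and variance $1/(1+\beta)$. The derivative of $\log(\nu'/\nu)$ is bounded by $\gamma\delta|t|$. Thus (10), with $\tau=2$, gives $\|\nu'-\nu\|_{\rm TV}\le\gamma\delta(1+\gamma)$. ∎

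### S1.2 The effect of one sign on an algorithm

Write $\psi(r)=\min(r,1/r)$. For a complex random variable $\Gamma$, let $\operatorname{var}\Gamma=\mathbb E|\Gamma-\mathbb E\Gamma|^2$. The next lemma is the source of the dependence on dimension.

**Lemma 2.** *Let $\mathsf E\subseteq\mathbb R^d$ be a subspace of dimension $d'\ge d/2$, and let $\mathrm dv$ be the uniform probability measure on its unit sphere. Let $Y$ be Gaussian on $\mathsf E$ with any mean and covariance $rh^2I$. Let $\xi$ be an independent real random variable with variance at most $2r/d$. Then for every complex $g\in L^2(\mathrm dv)$,*

$$
\operatorname{var}\int g(v)\,e^{\mathrm i(v\cdot Y/h+\xi)}\,\mathrm dv\le\frac{14}{d}\,\psi(r)\|g\|^2.
$$

*Proof.* Absorbing a phase into $g$, we may take $\mathbb EY=0$. Put $\Gamma=\int g(v)e^{\mathrm iv\cdot Y/h}\,\mathrm dv$. The Gaussian characteristic function gives $|\mathbb E\Gamma|^2\le e^{-r}\|g\|^2$ and

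$$
\operatorname{var}\Gamma=e^{-r}\sum_{\ell\ge1}\frac{r^\ell}{\ell!}\iint g(v)\overline{g(v')}\,(v\cdot v')^\ell\,\mathrm dv\,\mathrm dv'.
$$

For $\ell=1$ the double integral is at most $\|g\|^2/d'$, by Bessel's inequality. For $\ell\ge2$ put $s=\lfloor\ell/2\rfloor$. Since $2|g(v)g(v')|\le|g(v)|^2+|g(v')|^2$, the double integral is at most $\|g\|^2$ times

$$
\int(v\cdot v')^{2s}\,\mathrm dv'=\prod_{i=0}^{s-1}\frac{2i+1}{d'+2i}\le\frac3{d'(2s+1)}\le\frac3{d'\ell},
$$

where we used $d'\ge3$. The bounds $1/\ell\le1$ and $1/\ell\le2/(\ell+1)$ give

$$
e^{-r}\sum_{\ell\ge1}\frac{r^\ell}{\ell!\,\ell}\le\min(r,2/r).
$$

Hence $\operatorname{var}\Gamma\le12\psi(r)\|g\|^2/d$. By independence,

$$
\operatorname{var}(\Gamma e^{\mathrm i\xi})=\operatorname{var}\Gamma+|\mathbb E\Gamma|^2\operatorname{var}(e^{\mathrm i\xi}).
$$

The last term is at most $2re^{-r}\|g\|^2/d\le2\psi(r)\|g\|^2/d$. ∎

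Now fix a proxy algorithm with budget $N$ and output $T\in[0,1]$. We may suppose that it makes exactly $N$ requests, all to nodes 1 and 2. It can simulate the other nodes itself, and spare requests can be made with $\lambda=1$ and ignored. If the $n$th request has parameter $\lambda$, set

$$
r_n=h^{-2}(1/\lambda+\beta/2)^{-1}.
$$

Let $\mathbb E_\sigma T$ be the expected output in model (9), averaged over the directions and phases. Let $w_m$ be the corresponding expectation of $\sum_{n\le N}\psi(r_n)$ when the $m$th oscillating factor is deleted from both $f_1$ and $f_2$.

**Lemma 3.** *If $\sigma$ and $\sigma'$ differ only in coordinate $m$, then*

$$
|\mathbb E_\sigma T-\mathbb E_{\sigma'}T|\le C\{a^2(Nw_m/d)^{1/2}+a^4N^2\}.
$$

*Proof.* We may assume $N\ge1$. Condition on $(v_l,\theta_l)$ for all $l\ne m$. By Jensen's inequality it suffices to prove the bound conditionally. Then $v=v_m$ is uniform on the unit sphere of

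$$
\mathsf E=\{u,\ v_l:l\ne m\}^\perp,
$$

which has dimension $d-M$, and $\theta=\theta_m$ is an independent uniform angle.

Let $\mathbb P^0$ be the law of the whole run when the $m$th factors are deleted. It does not depend on $(v,\theta)$. Write $j_n$ for the node addressed by the $n$th request, $X^n$ for the reply, and $\mathbb E^0_{n-1}$ for expectation given everything before that reply. Set

$$
\phi_n(v)=\begin{cases}e^{\mathrm iv\cdot X^n/h},&j_n=1,\\-\mathrm i\,e^{\mathrm i(v\cdot X^n/h+\delta u\cdot X^n)},&j_n=2,\end{cases}\qquad\chi_n=\operatorname{Re}\{e^{\mathrm i\theta}\phi_n(v)\}.
$$

Restoring the two factors, with amplitudes $a_1$ and $a_2$, multiplies $\mathbb P^0$ by

$$
\mathcal L(a_1,a_2)=\prod_{n=1}^N\frac{1+a_{j_n}\chi_n}{1+a_{j_n}\mathbb E^0_{n-1}\chi_n}.
$$

Let $F(a_1,a_2)$ be $\mathbb E^0[T\mathcal L(a_1,a_2)]$, averaged over $(v,\theta)$. We must bound $|F(a,a)-F(a,-a)|$.

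*Step 1: reduction to one Taylor coefficient.* The function $F$ is holomorphic for complex $|a_1|,|a_2|<1$. Put $\varrho=1/(2\sqrt N)$. When $|a_1|,|a_2|\le\varrho$, each factor of $\mathcal L$ has conditional mean $1$ and conditional variance at most $4\varrho^2=1/N$. Thus $\mathbb E^0|\mathcal L|^2\le e$ and $|F|\le2$ on this set. By Cauchy's estimates, the Taylor coefficients satisfy $|F_{st}|\le2\varrho^{-s-t}$.

Shifting $\theta$ by half a period shows that $F(-a_1,-a_2)=F(a_1,a_2)$. Only coefficients with both $s$ and $t$ odd therefore contribute to $F(a,a)-F(a,-a)$. For $a\le\varrho/2$, summing them gives

$$
|F(a,a)-F(a,-a)|\le2a^2|F_{11}|+Ca^4N^2.\tag{12}
$$

For $a>\varrho/2$ we have $a^4N^2>1/256$, and (12) holds because $F(a,\pm a)\in[0,1]$.

*Step 2: a martingale bound for $F_{11}$.* Under $\mathbb P^0$, define two martingales with values in $L^2(\mathrm dv)$ by

$$
A_{j,n}=\sum_{i\le n:\ j_i=j}(\phi_i-\mathbb E^0_{i-1}\phi_i),\qquad j=1,2,
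$$

and put $S_n=\operatorname{Re}\langle A_{1,n},A_{2,n}\rangle$. The mixed derivative of $\mathcal L$ at zero is

$$
\operatorname{Re}\{e^{\mathrm i\theta}A_{1,N}(v)\}\operatorname{Re}\{e^{\mathrm i\theta}A_{2,N}(v)\}.
$$

Averaging over $\theta$ and $v$ gives $F_{11}=\frac12\mathbb E^0[TS_N]$.

Only one of $A_1,A_2$ changes at each step. So $S$ is a martingale, and its $n$th increment is the real part of the inner product of $\phi_n-\mathbb E^0_{n-1}\phi_n$ with the current value of the other one.

Under $\mathbb P^0$, the remaining oscillating factors depend only on the projection onto $\mathsf E^\perp$. Given the past, the projection of $X^n$ onto $\mathsf E$ is therefore Gaussian with covariance $r_nh^2I$, and is independent of $u\cdot X^n$. By (10) and (11), the conditional variance of $\delta u\cdot X^n$ is at most

$$
\delta^2(1/\lambda+\beta/4)^{-1}\le2\delta^2h^2r_n\le2r_n/d.
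$$

Lemma 2 now bounds the sum of the conditional variances of the increments:

$$
\langle S\rangle_N\le\frac{14}d\,\max_{n\le N}\big(\|A_{1,n}\|^2+\|A_{2,n}\|^2\big)\sum_{n=1}^N\psi(r_n).
$$

Since $|\phi_n|=1$, orthogonality of increments and Doob's inequality show that the maximum has expectation at most $4N$. A square-integrable martingale started at zero satisfies $\mathbb E|S_N|\le C\,\mathbb E\langle S\rangle_N^{1/2}$ (Burkholder and Gundy, 1970). The Cauchy–Schwarz inequality therefore gives $|F_{11}|\le C(Nw_m/d)^{1/2}$, and (12) completes the proof. ∎

### S1.3 Proof of Theorem 1

*Parts (a) and (b).* Take $M=\lfloor d/2\rfloor$, and define $\gamma$ by

$$
\Phi\left(\frac{\gamma}{2\sqrt{1+\beta}}\right)=\frac12+\frac{3\varepsilon}2.
$$

Since $\varepsilon\le1/4$, we have $c\varepsilon\le\gamma\le C\varepsilon$. For a small constant $\delta_0$, put $\delta=\min\{\delta_0,1/(h\sqrt d)\}$, and choose $h$ so that $M\eta^2h^4\delta=\gamma$. This is possible because the left side increases continuously from $0$ to $\infty$.

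There are two cases. Either $\delta=\delta_0$ and $h^4$ is of order $\varepsilon/d$, or $\delta=1/(h\sqrt d)$ and $h^3$ is of order $\varepsilon/\sqrt d$. In both cases,

$$
h\le C\varepsilon^{1/4}d^{-1/6},\qquad\delta\sqrt d\ge c\min\{d^{1/2},d^{1/6}\varepsilon^{-1/3}\}.\tag{13}
$$

In particular $dh^{12}\le C\varepsilon^3/d$. Choosing first $\delta_0$ small and then $d_0$ large, we ensure that $h\le1$ and that the error in Lemma 1 is at most $\varepsilon/4$.

Write $+$ and $-$ for the two constant sign vectors. The hypothesis of the theorem now gives $\mathbb E_+T-\mathbb E_-T\ge\varepsilon/2$.

Suppose that $\psi(r_n)\le\bar\psi$ for every request, and put $x=a^2N\sqrt d$. Changing the signs one at a time and applying Lemma 3, we obtain

$$
\varepsilon\le C(\bar\psi^{1/2}x+x^2).
$$

Thus $x\ge c\min\{\varepsilon\bar\psi^{-1/2},\varepsilon^{1/2}\}$. As $a^2=\gamma/(M\delta)\le C\varepsilon/(d\delta)$, it follows that

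$$
N\ge c\,\delta\sqrt d\,\min\{\bar\psi^{-1/2},\varepsilon^{-1/2}\}.
$$

Taking $\bar\psi=1$ and using (13) proves (a). Under the hypothesis of (b), we have $\psi(r_n)\le1/r_n\le Ch^2/\lambda_*$. By (13) we may take $\bar\psi=C\varepsilon^{1/2}/\lambda_*$, which proves (b).

*Part (c).* We may suppose that $N\le\varepsilon^{-1/4}$, since $\varepsilon^{-1/4}\ge\sqrt d\,\varepsilon^{-1/12}\ge c\{d\log(1/\varepsilon)\}^{1/2}$.

Take $M=1$ and $\delta=\delta_0$, and let $h$ range over the powers of two in $[\varepsilon^{1/5},\varepsilon^{1/6}]$. For large $d_0$ there are at least $c\log(1/\varepsilon)$ such values. Each satisfies $h\le d^{-1/2}$, so (8) holds, and

$$
dh^{12}\le h^{10},\qquad\varepsilon\le h^5,\qquad a^2N^2\le\varepsilon^{1/6}.
$$

Recall that $a^2=\eta^2h^4$. For $\delta_0$ small and $d_0$ large, Lemma 1 gives $\mathbb E_+T-\mathbb E_-T\ge ca^2$. The term $a^4N^2$ in Lemma 3 is negligible by comparison, so $Nw_1\ge cd$ for each $h$.

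When $M=1$, deleting the oscillating factors leaves the same Gaussian model for every $h$. For any request, the values of $r_n$ at the different $h$ form a geometric sequence with ratio $4$, so the sum of $\psi(r_n)$ over $h$ is at most $8/3$. Summing $Nw_1\ge cd$ over $h$ gives $N^2\ge cd\log(1/\varepsilon)$. ∎

## S2 Theoretical analysis of the rejection sampler

We may increase $\beta$ to be at least $1$, so that $f_0=\mu$ satisfies the conditions on $f_j$ in Assumption 1. Throughout, $\lambda\le\lambda_0\le1$ and $L\ge2$. We write $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. Until Section S2.3, the draws in (3) and (4) are taken to be exact.

### S2.1 The law of the path

**Lemma 4.** *Let $\Psi$ be convex and twice continuously differentiable, with Lipschitz gradient. Let $Y$ have density proportional to $\exp\{-\Psi(y)-|y-z|^2/(2\tau)\}$.*

*(i) For every $y_0$, we have $\|Y-y_0\|_2\le|z-y_0|+\tau|\nabla\Psi(y_0)|+\sqrt{\tau d}$.*

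*(ii) If $\varphi$ is $1$-Lipschitz, then so is $z\mapsto\mathbb E\varphi(Y)$.*

*Proof.* Integration by parts and monotonicity of $\nabla\Psi$ give

$$
\begin{aligned}
\tau d&=\mathbb E[(Y-y_0)\cdot\{\tau\nabla\Psi(Y)+Y-z\}]\\
&\ge\|Y-y_0\|_2^2-\|Y-y_0\|_2\,|\tau\nabla\Psi(y_0)+y_0-z|.
\end{aligned}
$$

This implies (i). The derivative in (ii) along a unit vector $v$ is $\operatorname{cov}(\varphi(Y),v\cdot Y)/\tau$, which has modulus at most $1$ by (10). ∎

Each $f_j^{(\lambda)}$ is log-concave, as a convolution of log-concave functions. If $X\sim P_j^{(\lambda)}(z,\cdot)$, differentiating either factor of the convolution gives

$$
s_j^{(\lambda)}(z)=\mathbb E[X-z]/\lambda=-\mathbb E\nabla U_j(X).
$$

The first equality shows that the estimators (6) are unbiased. The second, with Lemma 4(ii), shows that $s_j^{(\lambda)}$ is $\beta$-Lipschitz. With Lemma 4(i) at $y_0=z$, it also gives

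$$
|s_j^{(\lambda)}(z)+\nabla U_j(z)|\le\beta\,\mathbb E|X-z|\le C\sqrt\lambda\,(\sqrt d+|z|).\tag{14}
$$

Consequently

$$
|s_j^{(\lambda)}(z)|+|\nabla V_\lambda(z)|\le C(\sqrt d+|z|).\tag{15}
$$

The density $\rho_\lambda$ has the form in Lemma 4, with $z=0$ and $\tau=1+\lambda$. Its second moment is therefore at most $Cd$. Applying (10) with $\nu=\pi$, $\nu'=\rho_\lambda$ and using (14), we obtain

$$
\|\rho_\lambda-\pi\|_{\rm TV}\le C\sqrt{\lambda d}.\tag{16}
$$

Lemma 4(i) also gives $\|Z_p\|_2\le\|Z_{p-1}\|_2+C\sqrt{\lambda_pd}$, and the same bound for the step (4). The increments form a geometric series, so

$$
\|Z_p\|_2\le C\sqrt d,\qquad\|Y_\lambda\|_2\le C\sqrt d.\tag{17}
$$

Next let $\varphi$ be $1$-Lipschitz. Apply the exponential bound in (10) to each transition leading to $Y_\lambda$, starting with the last, and finally to $Z_0$. By Lemma 4(ii), each successive conditional expectation of $\varphi(Y_\lambda)$ is again $1$-Lipschitz. The values of $\tau$ sum to at most $1+2\lambda_0\le3$. Hence

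$$
\mathbb E\exp[t\{\varphi(Y_\lambda)-\mathbb E\varphi(Y_\lambda)\}]\le e^{3t^2/2}.\tag{18}
$$

**Lemma 5.** *If the law of the path (3) is weighted by $e^H$ and normalised, then $Z_n$ has law $\rho_{\lambda_n}$.*

*Proof.* Each $f_j^{(\lambda)}$ solves the heat equation, so the product rule gives

$$
\partial_\lambda G_\lambda=\tfrac12\Delta G_\lambda-V_\lambda G_\lambda.
$$

For $\lambda\in[\lambda_p,\lambda_{p-1})$, let

$$
\Gamma_p(\lambda,z)=\int\mathcal N\big(y;z,(\lambda_{p-1}-\lambda)I\big)\,G_\lambda(y)\,\mathrm dy.
$$

Log-concavity and the bounds on $s_j^{(\lambda)}$ show that $G_\lambda$ and the derivatives above grow at most exponentially. We may therefore differentiate under the integral and integrate by parts. The Laplacian terms cancel, leaving

$$
\partial_\lambda\log\Gamma_p(\lambda,z)=-\mathbb E[V_\lambda(Y_\lambda)\mid Z_{p-1}=z].
$$

Since $\Gamma_p(\lambda,z)\to G_{\lambda_{p-1}}(z)$ as $\lambda\uparrow\lambda_{p-1}$, integration gives

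$$
e^{H(z_{0:n})}=\prod_{p=1}^n\frac{\Gamma_p(\lambda_p,z_{p-1})}{G_{\lambda_{p-1}}(z_{p-1})}.
$$

The $p$th transition density in (3) is $\mathcal N(z_p;z_{p-1},\lambda_pI)G_{\lambda_p}(z_p)/\Gamma_p(\lambda_p,z_{p-1})$. The weighted path density therefore telescopes to a multiple of

$$
G_{\lambda_n}(z_n)\prod_{p=1}^n\mathcal N(z_{p-1};z_p,\lambda_pI).
$$

Integrating out $z_0,\dots,z_{n-1}$ in turn proves the claim. ∎

### S2.2 The acceptance step

Let $W$ denote one estimate formed as in Step 2 of Algorithm 2. Probabilities below include the randomness of the two paths.

**Lemma 6.** *If $c_0$ is small enough, then $\mathbb P(|W|>w)\le Ce^{-wL}$ for all $w\ge1$.*

*Proof.* Fix $\lambda$ and $x\ge1$. Each bound below holds outside an event of probability $Ce^{-x}$.

The points $Y_\lambda$ and $Y'_\lambda$ have the same law. By (17) and (18), both lie in a ball about the origin of radius $C\sqrt{dx}$. By (15), the composition of $V_\lambda$ with projection onto this ball is $C\sqrt{dx}$-Lipschitz. Applying (18) to this function gives

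$$
|V_\lambda(Y_\lambda)-V_\lambda(Y'_\lambda)|\le Cx\sqrt d.
$$

Now condition on $Y_\lambda$. Put $s_j=s_j^{(\lambda)}(Y_\lambda)$, $\zeta_j=\hat s_j-s_j$ and $\kappa=1/(k\lambda)$. The $\zeta_j$ are independent and centred. Each is a $1/(\lambda\sqrt k)$-Lipschitz function of $k$ proxies, whose joint law satisfies (10) with $\tau=\lambda$. It follows that $\mathbb E|\zeta_j|\le\sqrt{\kappa d}$, and then that

$$
|\zeta_j|\le C\sqrt{\kappa dx},\qquad|y\cdot\zeta_j|\le C|y|\sqrt{\kappa x}
$$

for any one fixed vector $y$. We have

$$
\hat V_\lambda(Y_\lambda)-V_\lambda(Y_\lambda)=\sum_{j\ne l}s_l\cdot\zeta_j+\sum_{j<l}\zeta_l\cdot\zeta_j.
$$

Use the second bound with $y=s_l$, which has norm at most $C\sqrt{dx}$ by (15). Use it again, conditionally on $\zeta_l$, with $y=\zeta_l$. The right side then has modulus at most $C(\sqrt\kappa+\kappa)x\sqrt d$. The same holds for $Y'_\lambda$.

The numerator of $W$ is thus bounded by $C(1+\kappa)x\sqrt d$. The normalising constant of $q$ is at most $\lambda_0+n/k\le2\lambda_0$, so $q(\lambda)\ge(1+\kappa)/(2\lambda_0)$. Averaging over $\lambda$,

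$$
\mathbb P(|W|>C\lambda_0x\sqrt d)\le Ce^{-x}.
$$

Take $x=wL$ and use (7). ∎

Given the two paths, the $W_i$ are independent copies of $W$, with mean $D=H(Z_{0:n})-H(Z'_{0:n})$. Let $\bar D\in[-1,1]$ be the conditional mean of $[W]$. By the Poisson generating function, the conditional probability of acceptance is $e^{\bar D-1}$. Jensen's inequality and Lemma 6 give

$$
\begin{aligned}
\mathbb E|e^D-e^{\bar D}|&\le e\,\mathbb E\big[e^{|D-\bar D|}-1\big]\le e\,\mathbb E\big[e^{(|W|-1)_+}-1\big]\\
&=\int_1^\infty e^w\,\mathbb P(|W|>w)\,\mathrm dw\le Ce^{-L}.
\end{aligned}
$$

Since $\mathbb Ee^{\bar D}\ge1/e$, the law of an accepted pair of paths is within $Ce^{-L}$ of the law obtained by weighting with $e^D$. Under that weighting the paths remain independent, and the first is weighted by $e^H$. By Lemma 5, an accepted $Z_n$ is within $Ce^{-L}$ of $\rho_{\lambda_n}$ in total variation.

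As $\lambda_n\le e^{-2L}$, (16) shows that its distance from $\pi$ is at most $C\sqrt d\,e^{-L}$.

### S2.3 The error from Gibbs sampling

**Lemma 7.** *The output of Algorithm 1 is within*

$$
(b+1)\lambda^{-1/2}\alpha^{K-1}\int|y|\,Q_{\lambda,\tau}(z,y)\,\mathrm dy
$$

*of $Q_{\lambda,\tau}(z,\cdot)$ in total variation. Here $\alpha=1-\lambda/(2b+2)$ if $\tau=\infty$, and $\alpha=1-1/(b+2)$ if $\tau\le\lambda$.*

*Proof.* Let $\mathcal K$ be the transition kernel of the $Y$-chain. It leaves $Q_{\lambda,\tau}(z,\cdot)$ invariant, because the algorithm alternates the conditionals of the density proportional to

$$
e^{-|y-z|^2/(2\tau)}\prod_{j=0}^b\mathcal N(x_j;y,\lambda I)f_j(x_j).
$$

If $\varphi$ is $1$-Lipschitz, then $\mathbb E[\varphi(Y^i)\mid X_{0:b}]$ is $1/B$-Lipschitz in each $X_j$. Move the centres of the $b+1$ proxy distributions one at a time. By Lemma 4(ii), each $j\ge1$ contributes at most $1/B$ to the Lipschitz constant of $\mathcal K\varphi$. The proxy $X_0$ is Gaussian with mean $Y^{i-1}/(1+\lambda)$, so it contributes at most $1/\{B(1+\lambda)\}$. The total is

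$$
\frac{b+1/(1+\lambda)}{b+1+\lambda/\tau}\le\alpha.
$$

If instead $\varphi$ is an indicator, the Gaussian update makes $\mathbb E[\varphi(Y^i)\mid X_{0:b}]$ Lipschitz in each $X_j$, with constant at most $(\lambda B)^{-1/2}\le\lambda^{-1/2}$. The same argument shows that $\mathcal K\varphi$ is $(b+1)\lambda^{-1/2}$-Lipschitz. Hence $\mathcal K^K\varphi$ is $(b+1)\lambda^{-1/2}\alpha^{K-1}$-Lipschitz. Comparing its value at $0$ with its stationary mean proves the claim. ∎

### S2.4 Proof of Theorem 2

A trial is always accepted when $J=0$. The probability that $R$ trials fail is therefore at most $(1-e^{-2})^R\le e^{-L}$. The sum of $R$ values of $J$ is Poisson with mean $2R$, and exceeds $4R$ with probability at most $(e/4)^{2R}\le e^{-L}$. The two stopping limits thus change the output law by at most $2e^{-L}$.

Next, couple $R$ trials using exact draws with $R$ trials using Algorithm 1, one draw at a time. The probability of any disagreement is at most the expected sum of the errors in Lemma 7, where the expectation is taken in the exact process.

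The expected number of draws is $R(2n+6)$. By (17) and the choices of $K$, each has expected error at most $C\lambda_n^{-1/2}\sqrt d\,e^{-cC_2L}$. By (7), $R(2n+6)\lambda_n^{-1/2}\sqrt d\le e^{CL}$. For $C_2$ large enough, the probability of disagreement is therefore at most $e^{-L}$.

Combining these bounds with Section S2.2, the output is within $C\sqrt d\,e^{-L}\le C\varepsilon/C_1$ of $\pi$. The constant $C$ does not depend on $C_1$, so the error is at most $\varepsilon$ when $C_1$ is large enough.

It remains to count requests. A path uses at most $C(L/\lambda_0+nL)$ of them, and an estimate $W_i$ uses at most $C(L+k)$. Both quantities are at most $C\sqrt d\,L^2$. There are never more than $R$ trials and $4R$ estimates, which gives the stated budget. The expected number of trials is at most $e^2$, and by Wald's identity the expected number of estimates is at most $2e^2$. This gives the stated expected cost. ∎
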